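# Oracle and Memory Complexity of Approximate Policy Iteration under Single-Policy Coverage

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study approximate policy iteration in discounted MDPs, where the learner obtains classifiers ("actors") from an $\varepsilon$-accurate greedy oracle and its restart distribution covers only an optimal policy. Known schemes for this setting either make $\mathrm{poly}(1/\varepsilon)$ oracle calls or return a non-stationary policy, and their memory is at least linear in the horizon $H$. We determine when these costs are necessary, building on the view of Conservative Policy Iteration (CPI) as a Frank–Wolfe method in policy space. With $A$ actions, we show that:

1. The number of calls needed for a stationary policy with the guarantee of CPI is $\min\{A,1/\varepsilon\}$, up to factors polynomial in $H$ and $\log(1/\varepsilon)$. For a fixed action set, this improves the known dependence on $1/\varepsilon$ exponentially.
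2. For small $\varepsilon$, the memory needed to return a mixture of actors is $\widetilde\Theta(AH)$.
3. A nonlinear vote reduces the memory to $\widetilde O(A+\sqrt{AH})$, which is optimal for stationary policies when $A\ge H$ and $\varepsilon$ is small.

Finally, we show that constant memory is impossible, even with two actions and non-stationary policies.

## 1 Introduction

Approximate policy iteration (Bertsekas and Tsitsiklis, 1996; Lazaric et al., 2010) reduces reinforcement learning to a sequence of classification problems. In each round, the learner samples states, estimates the action values of its current policy, and trains a classifier to pick a nearly greedy action. These classifiers, called *actors*, may be large models. The cost of a scheme is therefore governed by how many actors it trains and how many it keeps.

Scherrer (2014) compared the main schemes along these two axes. Plain approximate policy iteration (API) needs few iterations and one actor, but its guarantee requires the restart distribution to cover all policies. Conservative Policy Iteration (CPI; Kakade and Langford, 2002) needs coverage of an optimal policy only, but its iteration count is polynomial in $1/\varepsilon$ rather than logarithmic. Policy Search by Dynamic Programming (PSDP$_\infty$; Bagnell et al., 2003; Scherrer, 2014) combines weak coverage with few iterations. However, it returns a non-stationary policy and stores about $H\log(1/\varepsilon)$ actors.

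This comparison leaves two questions that, to our knowledge, have remained open. *Under single-policy coverage, must a stationary policy cost $\mathrm{poly}(1/\varepsilon)$ calls? And must the memory be linear in the horizon, or can it be constant, as in API?*

Our starting point is the work of Sherman et al. (2025a) on agnostic policy learning. They treat CPI as a Frank–Wolfe method in policy space, and they control on-policy errors through a local norm, made usable by uniform exploration. We keep both ideas but apply the local norm to a different quantity. They bound the curvature of the value function, which leads to polynomial rates. We bound only the growth of the oracle's error from one policy to the next. This permits steps that are nearly independent of $\varepsilon$.

### 1.1 Our contributions

**Stationary policies from polylogarithmically many calls.** We show that CPI with a constant step size and a slightly exploratory roll-in reaches the classical error bound after $\widetilde O(AH^2)$ calls. The best previous bound was linear in $1/\varepsilon$ (Sherman et al., 2025a). A change to the algorithm is necessary: without exploration, no choice of mixture weights beats a polynomial rate.

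**Memory sublinear in the horizon.** We introduce Clipped CPI, which truncates the Frank–Wolfe step separately in each state. It has the same guarantee, returns a stationary policy, and stores $\widetilde O(A+\sqrt{AH})$ actors. For small action sets and long horizons, this is less than the memory of PSDP$_\infty$.

**Lower bounds.** We prove lower bounds that allow arbitrary rules for combining actors. A stationary policy requires $\min\{A,1/\varepsilon\}$ actors, up to horizon factors, which completes the answer to the first question. For the second, nearly linear memory in $H$ is necessary when $A\ge H$, and constant memory fails even when $A=2$.

| Method | Output | Coverage | Calls | Memory |
|---|---|---|---|---|
| API | one actor | all policies | $H$ | $1$ |
| PSDP$_\infty$ (Scherrer, 2014) | non-stationary | $\pi^\star$ | $H$ | $H$ |
| CPI (Kakade and Langford, 2002) | mixture | $\pi^\star$ | $\mathrm{poly}(H)/\varepsilon^2$ | $\mathrm{poly}(H)/\varepsilon^2$ |
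| CPI (Sherman et al., 2025a) | mixture | $\pi^\star$ | $DH^3/\varepsilon$ | $DH^3/\varepsilon$ |
| **Exploratory CPI (this work)** | mixture | $\pi^\star$ | $AH^2$ | $AH$ |
| **Clipped CPI (this work)** | stationary | $\pi^\star$ | $H(A+\sqrt{AH})$ | $A+\sqrt{AH}$ |
| **Lower bound (this work)** | mixture | $\pi^\star$ | $AH$ | $AH$ |
| **Lower bound (this work)** | stationary | $\pi^\star$ | $A$ | $A$ |
| **Lower bound (this work)** | arbitrary | $\pi^\star$ | $\min\{A,H\}$ | $\min\{A,H\}$ |

*Table 1: Resources used to reach each method's error floor, omitting powers of $\log(H/\varepsilon)$. Here $D$ is the coverage coefficient of the optimal policy $\pi^\star$. The lower bounds are for small $\varepsilon$; see Corollary 1.*

Two gaps remain. We do not determine the exponent of $H$ in the number of calls. Also, when $A\ll H$ and the output need not be a mixture, our memory bounds do not match. For $A=2$, the upper bound is $\widetilde O(\sqrt H)$. The lower bound is about $H^{1/3}$ for schemes that discard actors on a fixed schedule, and about $\log H$ in general.

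### 1.2 Related work

The closest works are Scherrer (2014), whose oracle model we use, and Sherman et al. (2025a). The latter also introduce actor memory as a complexity measure, and their local smoothness property originates in Sherman et al. (2025b). Their constant-memory methods minimize nonlinear objectives over a convex policy class. That oracle differs from the greedy oracle, so our lower bounds do not apply to it.

**Rates for conservative updates.** Brukhim et al. (2022) and Agarwal et al. (2023) also use the Frank–Wolfe view of CPI, with polynomially many oracle calls. Geometric rates for damped policy iteration are known when updates are exact (Bhandari and Russo, 2021) or under all-policy concentrability (Scherrer, 2014). Geometric rates for policy mirror descent with function approximation assume concentrability along the iterates (Yuan et al., 2023; Alfano et al., 2023). Non-stationary policy iteration interpolates between API and PSDP$_\infty$, trading memory against an all-policy term in its bound (Scherrer and Lesner, 2012; Scherrer, 2014).

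**Related techniques.** State-dependent step sizes appear in Pirotta et al. (2013), and clipped probability ratios in Schulman et al. (2017). Zanette et al. (2021) reuse data across nearby policies by bounding trajectory likelihood ratios. Our $\sqrt H$ factor comes from the moment calculation behind composition in differential privacy (Dwork et al., 2010; Mironov, 2017). The collision argument in Theorem 3 is related to the sparsity lower bound for Frank–Wolfe (Jaggi, 2013).

## 2 Preliminaries

**Discounted MDPs.** We consider a finite MDP with states $\mathcal S$, actions $\mathcal A$, costs $r(s,a)\in[0,1]$, discount factor $\gamma$, and initial distribution $\rho$. We assume $A=|\mathcal A|\ge2$ and $H=1/(1-\gamma)\ge2$.

For any policy $\pi$, let $V^\pi(s)\in[0,H]$ be its expected discounted cost when started afresh at $s$. Let $Q^\pi_{s,a}=r(s,a)+\gamma\,\mathbb E[V^\pi(s')\mid s,a]$. For a stationary policy, $\pi_s\in\Delta(\mathcal A)$ is its action distribution and $P_\pi$ is its state transition matrix. We write $\|\pi-\pi'\|_{\infty,1}=\max_s\|\pi_s-\pi'_s\|_1$, and $u$ denotes the uniform policy.

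**Learning objective.** Fix an optimal stationary policy $\pi^\star$ with value $V^\star$. The goal is to minimize
$$\mathrm{gap}(\pi)=\mathbb E_{s\sim\rho}[V^\pi(s)-V^\star(s)].$$
The learner starts its episodes from a restart distribution $\nu$. Define
$$\mu^\pi(s)=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr(s_t=s\mid s_0\sim\nu,\pi).$$
Let $\mu^\star$ be the corresponding occupancy measure of $\pi^\star$ started from $\rho$. The coverage coefficient is $D=\|\mu^\star/\nu\|_\infty\ge1$.

### 2.1 Problem setup

An *actor* is a map $h:\mathcal S\to\mathcal A$, and $h(s)$ is its *vote* at $s$. We identify $h$ with a deterministic policy, so $h_s$ is the point mass on $h(s)$. The learner's policies see the state only through votes.

**Definition 1 (Policies built on actors).** A policy is *built on* $h_1,\dots,h_K$ if each of its actions is a function of private randomness and of the votes of these actors at the states visited so far. It is *stationary* if it draws each action afresh from a fixed function of the current votes. It is a *mixture* if $\pi=\sum_iw_ih_i$ for a fixed probability vector $w$.

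**Definition 2 (Greedy oracle).** Given a state distribution $\mu$ and a policy $\pi$, an $\varepsilon$-accurate oracle returns an actor $h=\mathrm{Greedy}(\mu,\pi)$ with
$$\mathbb E_{s\sim\mu}\Big[Q^\pi_{s,h(s)}-\min_aQ^\pi_{s,a}\Big]\le\varepsilon .$$
We call the left side the *greedy error* of $h$.

A *scheme* starts with no actors, queries the oracle, and may discard actors. In each query, $\mu$ is the law of $s_\tau$ when a *roll-in* policy is run from $\nu$ for an independent random time $\tau$. Taking $\tau=0$ gives $\nu$, and a geometric $\tau$ gives an occupancy measure.

The roll-in, the *roll-out* $\pi$, and the final output must be built on actors currently held. A scheme has *memory* $K$ if it holds at most $K$ actors whenever it queries or outputs. In particular, a scheme making $K$ calls has memory $K$. All methods in Table 1 fit this model.

As in Scherrer (2014), the oracle is assumed accurate on the queries actually made. If it is implemented by empirical risk minimization over a class, then $\varepsilon$ includes the approximation error of the class on those queries. Our target is the classical guarantee of CPI, $\mathrm{gap}=O(DH^2\varepsilon)$.

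Throughout, $0<\varepsilon\le1$ and
$$L=\lceil\log_2(4H/\varepsilon)\rceil,\qquad J=\lceil2HL\rceil,\qquad V^k=V^{\pi^k},\qquad Q^k=Q^{\pi^k}.$$

## 3 Policy iteration via Frank–Wolfe steps in a local norm

Both of our algorithms take Frank–Wolfe steps whose size may depend on the state:
$$\tilde\pi^{k+1}_s=(1-\alpha^k_s)\,\pi^k_s+\alpha^k_s\,h^k_s,\qquad 0\le\alpha^k_s\le\eta\le1. \tag{1}$$
The next iterate $\pi^{k+1}$ is a small perturbation of $\tilde\pi^{k+1}$ that allows old actors to be discarded. Write
$$\delta^k(s)=Q^k_{s,h^k(s)}-\min_aQ^k_{s,a}\in[0,H].$$
The analysis rests on three observations.

1. A step toward an exactly greedy action never increases the value, whatever its size. Only the error $\delta^k$ can do harm.
2. This error is measured under the roll-in but paid under $\tilde\pi^{k+1}$. A local norm keeps the latter within a constant multiple of $\varepsilon$.
3. Once every state has accumulated a total step of size one, the value has undergone a damped Bellman backup.

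For a distribution $p\in\Delta(\mathcal A)$ with full support, define the local norm
$$\|q\|_p=\Big(\sum_ap_a\,|q_a/p_a|^L\Big)^{1/L}.$$

**Lemma 1 (Error transfer).** *Let $b$ and $\pi$ be stationary policies, where $b$ has full support and $\|\pi_s\|_{b_s}^L\le1+\frac1{2H}$ for all $s$. If $\delta:\mathcal S\to[0,H]$ satisfies $\mathbb E_{\mu^b}\delta\le\varepsilon$, then $\mathbb E_{\mu^\pi}\delta\le2\varepsilon$.*

Group the iterations into *windows* of length $W$, so that window $j\ge0$ consists of iterations $jW+1,\dots,(j+1)W$.

**Proposition 1.** *Suppose that stationary policies $\pi^k$ and updates (1) satisfy the following conditions in the first $2J$ windows.*

- ***Transfer.*** *$\mathbb E_{\mu^{\tilde\pi^{k+1}}}\delta^k\le2\varepsilon$ for every $k$.*
- ***Progress.*** *In each window, $\sum_k\alpha^k_s\ge1$ for every state $s$.*
- ***Forgetting.*** *In each window, $\sum_k\|\pi^{k+1}-\tilde\pi^{k+1}\|_{\infty,1}\le\varepsilon/H$.*

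*If $\eta W\le2$, then*
$$\frac1J\sum_{j=J}^{2J-1}\mathrm{gap}(\pi^{jW+1})\le31\,DH^2\varepsilon .$$

The proofs are in Appendix A. Both algorithms below stop after a uniformly random number of windows in $\{J,\dots,2J-1\}$, drawn privately. Neither needs to know $D$.

## 4 Policy iteration algorithms

We give two ways to meet the conditions of Proposition 1. The first changes the roll-in, and the second changes the step. The proofs are in Appendix B.

### 4.1 Exploratory CPI

Suppose the roll-in explores uniformly with probability $\beta$. It then already tries each action as often as a step of size $\beta/A$ can add. Exploration is used only to collect states, so it does not bias the returned policy.

> **Algorithm 1: Exploratory CPI**
>
> **Input:** step size $\eta$ and exploration rate $\beta$.
>
> Set $W=\lceil1/\eta\rceil$ and draw $\hat\jmath$ uniformly from $\{J,\dots,2J-1\}$. Initialize $\pi^1=h^0=\mathrm{Greedy}(\nu,u)$.
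>
> **For** $k=1,\dots,\hat\jmath W$:
> 1. Set $b^k=(1-\beta)\pi^k+\beta u$ and $h^k=\mathrm{Greedy}(\mu^{b^k},\pi^k)$.
> 2. Set $\pi^{k+1}=(1-\eta)\pi^k+\eta h^k$.
> 3. If $k>LW$, move the weight of $h^{k-LW}$ to $h^0$ and discard $h^{k-LW}$.
>
> **Return** $\hat\pi=\pi^{\hat\jmath W+1}$.

**Theorem 1.** *If $3AHL\le H^2/\varepsilon$, set $\beta=1/(3HL)$ and $\eta=\beta/A$. Otherwise set $\beta=0$ and $\eta=\varepsilon/H^2$. Then Algorithm 1 returns a mixture with $\mathbb E\,\mathrm{gap}(\hat\pi)\le31DH^2\varepsilon$, using*
$$O\big(\min\{AH^2L^2,\;H^3L/\varepsilon\}\big)\ \text{calls}\qquad\text{and memory}\qquad O\big(\min\{AHL^2,\;H^2L/\varepsilon\}\big).$$

After initialization, every roll-out is a mixture, exactly as in CPI. Thus stationarity and single-policy coverage are compatible with a number of calls that is polylogarithmic in $1/\varepsilon$.

### 4.2 Clipped CPI

Exploration perturbs the likelihood of a trajectory at first order, which limits Algorithm 1 to steps of size about $1/(AH)$. Our second method stays on-policy. It shortens the step at states where the new vote currently has low probability. The one-step likelihood ratios are then close to one and have mean one, so their moments grow only at second order.

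To limit memory, the method works in phases. Each phase starts from a base policy $\bar\pi$ and builds a subprobability vector $v_s$ from the votes of that phase alone.

> **Algorithm 2: Clipped CPI**
>
> Set $\kappa=\min\{1/L,\sqrt{A/(HL)}\}$, $W=\lceil12AL/\kappa\rceil$ and $\eta=2/W$. Draw $\hat\jmath$ uniformly from $\{J,\dots,2J-1\}$.
>
> Initialize $\bar\pi=u$ and $v=2^{-L}u$. The current policy is always $\pi_s=(1-\|v_s\|_1)\bar\pi_s+v_s$.
>
> **For** $k=1,\dots,\hat\jmath W$, with $\pi^k$ the current policy:
> 1. Obtain $h^k=\mathrm{Greedy}(\mu^{\pi^k},\pi^k)$.
> 2. Set $\alpha^k_s=\min\{\eta,\ \kappa\,v_{s,h^k(s)}\}$ and $v_s\leftarrow(1-\alpha^k_s)v_s+\alpha^k_sh^k_s$.
> 3. If $LW$ divides $k$, end the phase. Set $\bar\pi_s\leftarrow v_s/\|v_s\|_1$, reset $v\leftarrow2^{-L}u$, and keep only the last $LW$ actors.
>
> **Return** the current policy $\hat\pi$.

Nothing is stored per state. To evaluate the policy at $s$, one replays the recursion on the votes at $s$ from the current and previous phases.

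**Theorem 2.** *Algorithm 2 returns a stationary policy with $\mathbb E\,\mathrm{gap}(\hat\pi)\le31DH^2\varepsilon$, using*
$$O\big(H(AL^3+\sqrt{AH}\,L^{5/2})\big)\ \text{calls}\qquad\text{and memory}\qquad O\big(AL^3+\sqrt{AH}\,L^{5/2}\big).$$

## 5 Lower bounds

In this section, an *instance* is an MDP with $\nu=\rho$ and $D=1$, together with an $\varepsilon$-accurate oracle. The bounds hold for every output the scheme can produce, even if it knows the MDP. We assume $K\ge1$ and, unless stated otherwise, allow any number of calls. The proofs are in Appendix C.

We begin with large action sets.

**Theorem 3.** *Let $A\ge4$ and $K<\lfloor A/2\rfloor$. There is an instance on which every stationary output of a scheme with memory $K$ has*
$$\mathrm{gap}\ge2^{-10}\min\{A\varepsilon,\,2H\}\cdot\min\{1,\,H^2/K\}.$$

For $A\ge2H/\varepsilon$ and $K\ge H^2$, this is $\Omega(H^3/K)$. Hence the $1/K$ rate of Sherman et al. (2025a) cannot be improved uniformly over action sets, however the votes are combined into a stationary policy.

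For a fixed action set, too little memory makes the gap decay more slowly than $\varepsilon$.

**Theorem 4.** *Let $A\ge8$ and $H\ge5$. Consider schemes with memory $K$ such that either*

- *(a) the output is stationary and $K<\lfloor A/2\rfloor$; or*
- *(b) the output is a mixture and $K\le AH/16$.*

*In each case there is an instance on which $\mathrm{gap}\ge\varepsilon^{\,1-1/\log_2A}/(A^2H)$.*

The next result allows arbitrary outputs. A scheme has a *fixed schedule* if the indices of the actors it holds after $t$ calls depend only on $t$. Its queries, weights and stopping time may still be adaptive. Every method in Table 1 has a fixed schedule.

**Theorem 5.** *For schemes with memory $K$, there are instances with the following properties.*

- *(a) If $A\ge4$, $K<\lfloor A/2\rfloor$ and $K\le H/L$, then $\mathrm{gap}\ge H/32$.*
- *(b) If $A=2$ and $2^{K+3}(K+1)^2L\le H$, then $\mathrm{gap}\ge H/4$.*
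- *(c) If $A=2$, $2(K+1)^3L\le H$, and the scheme follows a given fixed schedule with at most $n$ calls, then $\mathrm{gap}\ge H/(4n)$.*

To collect the results, fix a constant $C\ge31$. Call a scheme *accurate* if its expected gap is at most $CDH^2\varepsilon$ for all MDPs and oracles with the given $A$, $H$ and $\varepsilon$.

**Corollary 1.** *Let $A\ge8$ and $H\ge5$.*

1. *Let $B=\min\{A,2H/\varepsilon\}$. Some accurate scheme with stationary output makes $O(H^2L^2B)$ calls. If $B>2^{10}CH^2$, every such scheme needs at least $B/(2^{10}C)$ calls.*
2. *Suppose $\varepsilon<(CA^2H^3)^{-\log_2A}$. Up to powers of $L$, the least memory of an accurate scheme is $\Theta(AH)$ for mixtures. If also $A\ge H$, it is $\Theta(A)$ for stationary outputs and $\Theta(H)$ for arbitrary outputs.*

Finally, a sharper analysis of unmodified CPI could not have given Theorem 1. The following statement covers all step-size rules, including line search, away steps and fully corrective updates.

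**Proposition 2.** *Let $A=2$. Consider schemes with memory $K$ that start from one actor supplied by the oracle, and whose roll-ins, roll-outs and output are all mixtures. There is an instance with an exact oracle on which $\mathrm{gap}\ge H/(K+1)^3$.*

## References

- N. Agarwal, B. Bullins, and K. Singh. Variance-reduced conservative policy iteration. *ALT*, 2023.
- C. Alfano, R. Yuan, and P. Rebeschini. A novel framework for policy mirror descent with general parameterization and linear convergence. *NeurIPS*, 2023.
- J. A. Bagnell, S. Kakade, A. Ng, and J. Schneider. Policy search by dynamic programming. *NIPS*, 2003.
- D. Bertsekas and J. Tsitsiklis. *Neuro-Dynamic Programming*. Athena Scientific, 1996.
- J. Bhandari and D. Russo. On the linear convergence of policy gradient methods for finite MDPs. *AISTATS*, 2021.
- N. Brukhim, E. Hazan, and K. Singh. A boosting approach to reinforcement learning. *NeurIPS*, 2022.
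- C. Dwork, G. Rothblum, and S. Vadhan. Boosting and differential privacy. *FOCS*, 2010.
- M. Jaggi. Revisiting Frank–Wolfe: projection-free sparse convex optimization. *ICML*, 2013.
- S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.
- A. Lazaric, M. Ghavamzadeh, and R. Munos. Analysis of a classification-based policy iteration algorithm. *ICML*, 2010.
- I. Mironov. Rényi differential privacy. *CSF*, 2017.
- M. Pirotta, M. Restelli, A. Pecorino, and D. Calandriello. Safe policy iteration. *ICML*, 2013.
- B. Scherrer. Approximate policy iteration schemes: a comparison. *ICML*, 2014.
- B. Scherrer and B. Lesner. On the use of non-stationary policies for stationary infinite-horizon Markov decision processes. *NIPS*, 2012.
- J. Schulman, F. Wolski, P. Dhariwal, A. Radford, and O. Klimov. Proximal policy optimization algorithms. arXiv:1707.06347, 2017.
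- U. Sherman, T. Koren, and Y. Mansour. Convergence and sample complexity of first-order methods for agnostic reinforcement learning. arXiv:2507.04406, 2025a.
- U. Sherman, T. Koren, and Y. Mansour. Convergence of policy mirror descent beyond compatible function approximation. *ICML*, 2025b.
- R. Yuan, S. Du, R. Gower, A. Lazaric, and L. Xiao. Linear convergence of natural policy gradient methods with log-linear policies. *ICLR*, 2023.
- A. Zanette, C.-A. Cheng, and A. Agarwal. Cautiously optimistic policy optimization and exploration with linear function approximation. *COLT*, 2021.

## A Proofs for Section 3

Inequalities between functions on $\mathcal S$ are pointwise. We use the value difference identity (Kakade and Langford, 2002): for stationary $\pi$ and $\pi'$,
$$V^{\pi'}-V^\pi=\sum_{t\ge0}(\gamma P_{\pi'})^tg,\qquad g(s)=\langle Q^\pi_s,\pi'_s-\pi_s\rangle. \tag{2}$$
In particular, $\|V^{\pi'}-V^\pi\|_\infty\le H^2\|\pi'-\pi\|_{\infty,1}$.

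### A.1 Proof of Lemma 1

Run $b$ from $\nu$ for an independent time $\tau$ with $\Pr(\tau=t)=(1-\gamma)\gamma^t$. Let $R=\prod_{t<\tau}\pi_{s_t,a_t}/b_{s_t,a_t}$. Then $s_\tau\sim\mu^b$ and $\mathbb E_{\mu^\pi}\delta=\mathbb E[R\,\delta(s_\tau)]$.

Conditioning one step at a time gives
$$\mathbb E R^L\le\sum_{t\ge0}(1-\gamma)\gamma^t\Big(1+\frac1{2H}\Big)^t=\frac{1/H}{1/H-\gamma/(2H)}\le2.$$
Since $0\le\delta\le H$, Hölder's inequality yields
$$\mathbb E[R\,\delta(s_\tau)]\le2^{1/L}\big(H^{1/(L-1)}\varepsilon\big)^{(L-1)/L}=(2H/\varepsilon)^{1/L}\varepsilon\le2\varepsilon.\qquad\blacksquare$$

### A.2 Proof of Proposition 1

**One iteration.** Let $\Delta^k(s)=V^k(s)-\min_aQ^k_{s,a}\ge0$. For the pair $\pi^k,\tilde\pi^{k+1}$, the function $g$ in (2) equals $\alpha^k(\delta^k-\Delta^k)$. From the nonpositive part, we keep only the term $t=0$. This gives
$$V^{k+1}\le V^k-\alpha^k\Delta^k+\xi^k,$$
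where
$$\xi^k=\eta\sum_{t\ge0}(\gamma P_{\tilde\pi^{k+1}})^t\delta^k+H^2\|\pi^{k+1}-\tilde\pi^{k+1}\|_{\infty,1}\ \ge0.$$
Let $\Xi_j$ be the sum of $\xi^k$ over window $j$. The transfer and forgetting conditions imply
$$\nu^\top\Xi_j\le2\eta WH\varepsilon+H\varepsilon\le5H\varepsilon. \tag{3}$$

Write $E^k=V^k-V^\star\in[0,H]$ and $P_\star=P_{\pi^\star}$. Comparing with the action of $\pi^\star$ gives $\min_aQ^k_{s,a}-V^\star(s)\le\gamma(P_\star E^k)(s)$. Therefore
$$E^{k+1}\le E^k+\xi^k\qquad\text{and}\qquad E^{k+1}\le(1-\alpha^k)E^k+\alpha^k\gamma P_\star E^k+\xi^k. \tag{4}$$

**One window.** Let $F_j=E^{jW+1}$ and $U=\gamma P_\star(F_j+\Xi_j)$. By the first inequality in (4), $E^k\le F_j+\Xi_j$ throughout window $j$, and also $F_{j+1}\le F_j+\Xi_j$. Unrolling the second inequality gives
$$F_{j+1}\le\theta F_j+(1-\theta)U+\Xi_j,\qquad\theta(s)=\prod_k(1-\alpha^k_s).$$
The progress condition implies $\theta\le1/e<1/2$.

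At states where $U\le F_j$, the last display gives $F_{j+1}\le\frac12(F_j+U)+\Xi_j$. At the other states, the same bound follows from $F_{j+1}\le F_j+\Xi_j$. Thus, with $M=\frac12(I+\gamma P_\star)$,
$$F_{j+1}\le MF_j+\big(I+\tfrac\gamma2P_\star\big)\Xi_j. \tag{5}$$

**Averaging.** The matrix $M$ is nonnegative, with row sums $1-\frac1{2H}$. Hence $M^jF_0\le He^{-L}\le\varepsilon$ for $j\ge J$. Moreover,
$$\sum_{i\ge0}\rho^\top M^i=2\rho^\top(I-\gamma P_\star)^{-1}=2H(\mu^\star)^\top,\qquad\gamma(\mu^\star)^\top P_\star\le(\mu^\star)^\top.$$
It follows that $\sum_{i\ge0}\rho^\top M^i(I+\frac\gamma2P_\star)\le3HD\nu^\top$. Unrolling (5), summing over $j$, and applying (3), we obtain
$$\frac1J\sum_{j=J}^{2J-1}\rho^\top F_j\le\varepsilon+\frac{3HD}J\sum_{i<2J}\nu^\top\Xi_i\le\varepsilon+30DH^2\varepsilon\le31DH^2\varepsilon.\qquad\blacksquare$$

**Remark 1.** The same averaging applies to PSDP$_\infty$. That scheme queries $h^k=\mathrm{Greedy}(\nu,\pi^k)$ and lets $\pi^{k+1}$ play $h^k$ once before following $\pi^k$. Thus $E^{k+1}\le\gamma P_\star E^k+\delta^k$, with $\nu^\top\delta^k\le\varepsilon$. Stopping after a uniformly random number of calls in $\{J,\dots,2J-1\}$ gives expected gap at most $\varepsilon+2DH\varepsilon$, with memory $2J$.

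## B Proofs for Section 4

In both proofs, we imagine the loop continued for $2JW$ iterations. The stopping index is independent of this sequence, so the expected gap is the average in Proposition 1.

### B.1 Proof of Theorem 1

Here $\alpha^k_s=\eta$ and $1\le\eta W\le2$. We check the three conditions.

- **Transfer.** Suppose first that $\beta=1/(3HL)$ and $\eta=\beta/A$. Then
$$\tilde\pi^{k+1}_{s,a}\le\pi^k_{s,a}+\beta/A\le b^k_{s,a}/(1-\beta).$$
Consequently,
$$\|\tilde\pi^{k+1}_s\|_{b^k_s}^L\le(1-\beta)^{-L}\le\frac1{1-\beta L}\le1+\frac1{2H},$$
and Lemma 1 applies.

  Now suppose $\beta=0$. Couple $\pi^k$ and $\tilde\pi^{k+1}$ so that they separate with probability at most $\eta$ per step. Their occupancy measures are within $\eta H$ in total variation. The transferred error is therefore at most $\varepsilon+\eta H^2=2\varepsilon$.

- **Progress.** The steps in each window sum to $\eta W\ge1$.

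- **Forgetting.** A discarded actor has weight $\eta(1-\eta)^{LW}\le\eta e^{-L}$. The perturbations in a window sum to at most $2\eta We^{-L}\le4\cdot2^{-L}\le\varepsilon/H$.

The algorithm makes at most $2JW$ calls and has memory $LW+1$. Substituting $W=\lceil\min\{3AHL,H^2/\varepsilon\}\rceil$ completes the proof. $\blacksquare$

### B.2 Proof of Theorem 2

Step 2 multiplies $1-\|v_s\|_1$ by $1-\alpha^k_s$, so it performs update (1) on the current policy. The parameters satisfy
$$\eta W=2,\qquad\kappa L\le1,\qquad\eta\le\frac\kappa{6AL}.$$
Fix a state and suppress it from the notation.

- **Transfer.** The policy $\pi^k$ has full support because $v>0$. Let $h$ be the new vote and $p=\pi^k_h\ge v_h$. Write $\tilde\pi^{k+1}_a/\pi^k_a=1+x_a$, so that $x_a=\alpha(\mathbb 1\{a=h\}/p-1)$. Since $\alpha\le\min\{\eta,\kappa p\}$, for $a\sim\pi^k$ we have
$$x_a\le\kappa,\qquad\mathbb Ex_a=0,\qquad\mathbb Ex_a^2=\alpha^2(1-p)/p\le\kappa\eta.$$
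Using $(1+x)^L\le e^{Lx}$, and $e^y\le1+y+y^2$ for $y\le1$, we get
$$\|\tilde\pi^{k+1}\|_{\pi^k}^L\le1+L^2\kappa\eta\le1+\frac{L\kappa^2}{6A}\le1+\frac1{6H}.$$
Lemma 1 applies.

- **Progress.** Call an iteration *clipped for $a$* if the vote is $a$ and $\kappa v_a<\eta$. Within a phase, every iteration multiplies $v_a$ by at least $1-\eta$. An iteration clipped for $a$ multiplies it by $1-\alpha+\kappa\ge(1-\eta)(1+\kappa)$.

  A phase has $LW$ iterations and starts from $v_a=2^{-L}/A$. We have $1-\eta\ge4^{-\eta}$ and $1+\kappa\ge2^\kappa$. Thus, after $m$ iterations of the phase have been clipped for $a$,
$$v_a\ge2^{-5L+\kappa m}/A.$$
A further clipped iteration requires $v_a<\eta/\kappa\le1/A$, and hence $m<5L/\kappa$. So each action accounts for at most $6L/\kappa$ clipped iterations.

  The whole phase therefore has at most $6AL/\kappa\le W/2$ clipped iterations. Every window contains at least $W/2$ steps of size $\eta$, and these sum to at least one.

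- **Forgetting.** A perturbation occurs only at the end of a phase. By the progress condition, the old base policy then has weight at most $e^{-L}\le2^{-L}$. Both $\tilde\pi^{k+1}$ and $\pi^{k+1}$ are within $2\cdot2^{-L}$ of the new base policy in $\ell_1$. Their distance is at most $4\cdot2^{-L}\le\varepsilon/H$.

The vector $v$ depends only on votes of the current phase, and $\bar\pi$ only on votes of the previous phase. Hence the memory is at most $2LW$. The number of calls is at most $2JW$, and $W=O(AL^2+\sqrt{AH}\,L^{3/2})$. $\blacksquare$

## C Proofs for Section 5

### C.1 Counter MDPs

In our instances, following an actor uses up a limited resource. A new actor looks greedy because policies built on the old actors almost never exhaust its resource.

A *counter MDP* has finitely many counters $c$, each with an integer capacity $m_c\ge0$. At every step, a context is drawn independently from a fixed finite distribution. The context determines, for each action, whether it is *free* or *charges* a specified counter by one. Every context has a free action.

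The run *fails*, permanently, when a counter exceeds its capacity. The state consists of the context and either the counts or a failure symbol. Failed states cost one, and all others cost zero. Contexts continue to be drawn after failure. Under $\rho=\nu$, all counts are zero.

Always playing a free action is optimal, has value zero under $\rho$, and has occupancy measure $\rho$. Thus $D=1$. If a policy fails within its first $Y$ actions, then
$$\mathrm{gap}\ge H\,\mathbb E\gamma^Y\ge H\gamma^{\mathbb EY}. \tag{6}$$
Since $H\ge2$, we have $\gamma\ge1/2$ and $\gamma^H\ge1/4$.

We also use weighted disjoint unions of counter MDPs, in which the component is drawn once at the start. Again $D=1$. Gaps and greedy errors are then weighted averages over the components.

All our actors depend only on the context and the component. Given a query built on a set $I$ of actors, define its *reference run* as follows: execute the roll-in for $\tau$ steps, play a free action, and then start the roll-out. A counter is *critical* if, at some time, it is at capacity and the reference run has not failed.

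**Lemma 2.** *The greedy error of an actor $h$ is at most $H\max_c\Pr(c\text{ is critical})$, where $c$ ranges over the counters that $h$ can charge. It is zero if $h$ is always free.*

*Proof.* Contexts do not depend on actions, and votes depend only on contexts. We can therefore couple the runs for all choices of action at time $\tau$ so that all their other charges coincide. An extra charge can only bring failure forward, so a free action minimizes the $Q$-value.

An extra charge to $c$ changes the costs only if $c$ is critical, and then by at most $H$ in total. The counter charged by $h$ is determined by the context at time $\tau$. That context is independent of the charges in the reference run. $\blacksquare$

**Lemma 3.** *Let $c$ and $c'$ be counters. Suppose that at each step of the reference run, given the past and given that one of them is charged, $c$ is charged with probability $p$. Then*
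$$\Pr(c\text{ is critical})\le\Pr\big(\mathrm{Bin}(m_c+m_{c'},p)\ge m_c\big).$$

*Proof.* Record whether each successive charge to the pair goes to $c$. If the sequence ends, extend it with independent Bernoulli($p$) variables. The result is an i.i.d. Bernoulli($p$) sequence. If $c$ is critical, it receives $m_c$ charges while $c'$ receives at most $m_{c'}$. So the first $m_c+m_{c'}$ entries contain at least $m_c$ ones. $\blacksquare$

### C.2 Many actions

Let $N=\lfloor A/2\rfloor$. For an integer $\ell\ge1$, define $\mathcal M_\ell$ as follows. The context is a uniformly random bijection $\sigma$ from the *labels* $\{0,\dots,A-1\}$ to the actions.

- Action $\sigma(0)$ is free.
- For $1\le i\le N$, action $\sigma(i)$ charges counter $i$, of capacity $\ell$. Actor $h_i$ votes for $\sigma(i)$.
- The other $A-N-1$ actions charge a *fatal* counter of capacity zero.

Suppose $A\ge4$, and consider a policy built on $I\subsetneq[N]$. Each of its actions either follows an actor in $I$ or is *off-vote*. Condition on all votes and private randomness. The labels of the off-vote actions are then independent and uniform outside $I$. In particular, each off-vote action is fatal with probability at least $(A-N-1)/A\ge1/4$.

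For $j\notin I$, Lemma 3 applies to counter $j$ and the fatal counter, with $p=1/(A-N)\le2/A$. By Lemma 2,
$$\text{the greedy error of }h_j\text{ is at most }H(2/A)^\ell\text{ on every query built on }I. \tag{7}$$
The oracle always returns an actor that the scheme does not hold. This is possible whenever $K<N$.

**Proof of Theorem 3.** Give $\mathcal M_1$ weight $\theta=\min\{1,A\varepsilon/(2H)\}$. Give the remaining weight to a copy in which every action is free. By (7), the oracle is $\varepsilon$-accurate.

In $\mathcal M_1$, describe each action by a symbol in $I\cup\{\text{off-vote}\}$. For a stationary policy, these symbols are i.i.d. and take at most $K+1$ values. Let $t=\lceil H\rceil$. By Maclaurin's inequality, the probability that $t$ symbols are distinct is largest for the uniform distribution. Hence some symbol repeats with probability at least
$$1-\exp\Big(-\frac{t(t-1)}{2(K+1)}\Big)\ge1-e^{-H^2/(8K)}\ge\frac1{16}\min\{1,H^2/K\}.$$
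Given a symbol sequence with a repeat, the run fails with probability at least $1/4$. Such a failure costs at least $H\gamma^t\ge H/8$. Thus
$$\mathrm{gap}\ge\frac{\theta H}{512}\min\{1,H^2/K\},$$
which is the stated bound. $\blacksquare$

For the next two proofs, set $\ell=\lceil\log(H/\varepsilon)/\log(A/2)\rceil$. Then
$$H(2/A)^\ell\le\varepsilon<H(2/A)^{\ell-1},\qquad\frac{\log_2(1/\varepsilon)}{\log_2A}\le\ell\le L. \tag{8}$$
In particular, the oracle for $\mathcal M_\ell$ is $\varepsilon$-accurate.

**Proof of Theorem 4.** Suppose an event occurs independently at each step with probability $w$, where $(H-1)w\ge8/A$. Let $Y$ be the number of steps up to and including its $(\ell+1)$-st occurrence. Using $A\ge8$ and (8),
$$H\,\mathbb E\gamma^Y=H\Big(\frac{(H-1)w}{1+(H-1)w}\Big)^{\ell+1}\ge H(4/A)^{\ell+1}\ge\frac{8\cdot2^\ell\varepsilon}{A^2}\ge\frac{8\,\varepsilon^{1-1/\log_2A}}{A^2}. \tag{9}$$

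(a) Use $\mathcal M_\ell$. Some symbol has probability $w\ge1/(K+1)\ge2/A$. As $H\ge5$, (9) applies to it. Given the symbol sequence, the run has failed by the $(\ell+1)$-st occurrence of this symbol with probability at least $1/4$. The gap is therefore at least a quarter of (9).

(b) Take a uniform union of $G=\lceil H\rceil$ copies of $\mathcal M_\ell$, with actors indexed by $(g,i)\in[G]\times[N]$. Actor $(g,i)$ votes for $\sigma(i)$ in copy $g$ and for $\sigma(0)$ elsewhere. Since $GN>K$, the oracle can return an actor $(g,i)$ that is not held.

This actor has zero error outside copy $g$. Within copy $g$, the held actors may reveal $\sigma(0)$, but they do not distinguish label $i$ from the fatal labels. Hence the proof of (7) still applies, and the oracle is $\varepsilon$-accurate.

A mixture follows some actor with probability $w\ge1/K\ge16/(AH)$, so $(H-1)w\ge8/A$. In that actor's copy, following it $\ell+1$ times causes failure. The gap is at least (9) divided by $G\le2H$. $\blacksquare$

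**Proof of Theorem 5(a).** Use $\mathcal M_\ell$, and consider the first $K\ell+1$ actions. If all of them follow held actors, some counter overflows. Otherwise there is an off-vote action, which is fatal with probability at least $1/4$. Since $K\ell\le KL\le H$,
$$\mathrm{gap}\ge\tfrac H4\gamma^{K\ell+1}\ge H/32.\qquad\blacksquare$$

**Proof of Proposition 2.** Use the union from Theorem 4(b) with $A=2$, $N=\ell=1$ and $G=K+1$. Consider an actor that is not held. In its own copy, all held actors vote for the free action, so mixtures never charge the counter. In the other copies, the actor is free. Its greedy error is zero by Lemma 2.

The output follows some actor with probability $w\ge1/K$. The equality in (9), together with $H-1\ge1$, gives a gap of at least $H/(K+1)^2$ in that actor's copy. This copy has weight $1/(K+1)$. $\blacksquare$

### C.3 Two actions

Let $\mathcal X$ be a family of sets of actor indices. The context is a uniformly random pair $(z,X)\in\{0,1\}\times\mathcal X$. Action $z$ is free. Action $1-z$ charges a counter indexed by $X$, of capacity $2L|X|^2$. Actor $i$ votes for $1-z$ if $i\in X$, and for $z$ otherwise.

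**Lemma 4.** *Consider a query built on $I$. If $X,X'\in\mathcal X$ satisfy $|X'|=|X|-1$ and $X\cap I=X'\cap I$, then $\Pr(X\text{ is critical})\le\varepsilon/H$.*

*Proof.* For each $z$, the contexts $(z,X)$ and $(z,X')$ are equally likely and produce the same votes from $I$. So Lemma 3 applies with $p=1/2$.

Let $k=|X|$. The sum of the two capacities is
$$m=2L\big(k^2+(k-1)^2\big)\le2L(2k-1)^2,$$
and the capacity of $X$ exceeds $m/2$ by $L(2k-1)$. Hoeffding's inequality bounds the binomial tail by $\exp(-2L^2(2k-1)^2/m)\le e^{-L}\le\varepsilon/H$. $\blacksquare$

**Proof of Theorem 5(b).** Let $\mathcal X$ consist of all subsets of $[K+1]$. The oracle returns an actor $j$ that is not held. This actor charges only counters $X\ni j$, and Lemma 4 applies with $X'=X\setminus\{j\}$. By Lemma 2, the oracle is $\varepsilon$-accurate.

The votes are independent of $z$. Hence every policy built on these actors charges a counter with conditional probability $1/2$ at each step. The total capacity is less than $Z=2^{K+2}(K+1)^2L$, so $Z$ charges cause failure. They take $2Z\le H$ steps in expectation. By (6), the gap is at least $H/4$. $\blacksquare$

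**Proof of Theorem 5(c).** Index the actors by calls, so that the oracle returns actor $t$ at call $t$. For each $t\le n$, let $S_t$ be the set held after $t$ calls, replaced by $\{1\}$ if it is empty.

Take a uniform union of $n$ components, one for each $S_t$. In the component for $S=\{i_1<\dots<i_k\}$, let $\mathcal X$ consist of the prefixes $X_q=\{i_1,\dots,i_q\}$ for $0\le q\le k$.

Query $t$ is built on actors with indices below $t$. If actor $t$ can charge $X_q$, then $i_q\ge t$, so $X_q$ and $X_{q-1}$ agree on the held actors. Lemmas 2 and 4 show that the oracle is $\varepsilon$-accurate.

The output is built on one of the sets $S$; consider its component. The contexts $(z,X_0)$ and $(1-z,X_k)$ produce identical votes from $S$ but have opposite free actions. Hence the output charges $X_0$ or $X_k$ with conditional probability $1/(k+1)$ at each step.

These two counters have total capacity $2Lk^2$. The expected time to failure is therefore at most
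$$(k+1)(2Lk^2+1)\le2L(K+1)^3\le H.$$
By (6), the gap in this component is at least $H/4$. The component has weight $1/n$. $\blacksquare$

### C.4 Proof of Corollary 1

For the first part, the upper bound follows from Theorem 1. For the lower bound, an accurate scheme making at most $K\ge1$ calls has memory $K$. If $K\ge\lfloor A/2\rfloor$, the claim is immediate. Otherwise Theorem 3 gives
$$B\min\{1,H^2/K\}\le2^{10}CH^2.$$
Since $B>2^{10}CH^2$, this forces $K\ge B/(2^{10}C)$.

For the second part, the upper bounds are Theorem 1, Theorem 2 and Remark 1. Under the condition on $\varepsilon$, the gaps in Theorems 4 and 5(a) exceed $CH^2\varepsilon$. An accurate scheme therefore needs $K>AH/16$ for mixtures, $K\ge\lfloor A/2\rfloor$ for stationary outputs, and $K\ge\min\{\lfloor A/2\rfloor,H/L\}$ for arbitrary outputs. $\blacksquare$
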